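# On the Largest Gain of Joint Coding in Parallel Gaussian Interference Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask by what factor joint coding can raise the sum capacity of a real parallel Gaussian interference channel (PGIC) over independent coding, under per-sub-channel power constraints. A PGIC is weak if, in every sub-channel, no transmitter reaches another receiver more strongly than its own. Over all two-user weak PGICs, at all powers and with any number of sub-channels, the supremum of the factor is exactly $4/3$. Over $K$-user weak PGICs, it lies between $K/2+K/(4K+2)$ and $K/2+c$ for a (large) absolute constant $c$. Without the weakness assumption, it is $K$.

## I. INTRODUCTION

Users of a multi-carrier system can code across the carriers or on each carrier alone. The two options are hard to compare when interference is weak, because the sum capacity of even one two-user weak Gaussian interference channel (GIC) is known only in special regimes [1]-[4] or within a constant gap [5].

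Work on parallel GICs (PGICs) has concentrated on separability, that is, on when the two options are equally good. Separability holds for weak one-sided PGICs [6], [7] and under noisy interference [8]. With an invertibility condition, it holds in generalized degrees of freedom where treating interference as noise (TIN) is optimal [9]. Choi and Chung [10] characterized it for two-user strong and mixed PGICs and showed that, for these, the ratio of the two sum capacities tends to one at low signal-to-noise ratio (SNR). They also observed that weak PGICs can be inseparable.

Less is known about how large this ratio can be. Cadambe and Jafar [11] gave a three-user example in which it tends to $3/2$. Sun, Geng, and Jafar [12] obtained $4/3$ for two users in a finite-field model whose cross links are either on or off. For $K$ users with fixed non-zero coefficients, the high-power limit of the ratio is at most $K/2$, by the degrees-of-freedom bound in [13]. Constant-gap results [5], [14] do not control the ratio when the sub-channel capacities are comparable to the gap.

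This paper studies the largest ratio over all coefficients, powers, and numbers of sub-channels, in the spirit of the extremal approach of [15]. For weak PGICs, we show that it is $4/3$ with two users, and that with $K\ge2$ users it exceeds $K/2$ by an amount lying between two positive absolute constants. Section II sets up the problem, Section III contains the bounds and the theorems, and Section IV concludes.

## II. CHANNEL MODEL

A $K$-user PGIC with $M$ sub-channels is given by

$$\mathbf Y_j=\sum_{k=1}^K\mathbf H_{kj}\mathbf X_k+\mathbf N_j,\qquad j=1,\dots,K,$$

where $\mathbf X_k,\mathbf Y_j\in\mathbb R^M$ and $\mathbf N_j\sim\mathcal N(0,\mathbf I_M)$ is independent over time. The matrix $\mathbf H_{kj}=\mathrm{diag}(h_{kj,1},\dots,h_{kj,M})$ connects transmitter $k$ to receiver $j$ and is known everywhere. Zero coefficients are allowed (see *Remark* 3).

Each transmitter sends an independent message to its own receiver in $n$ channel uses. The average power of transmitter $k$ in sub-channel $m$ is at most $P_{km}$. Rates are achievable if all error probabilities can be made to vanish, and they are measured in nats.

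Let $C_{\rm J}$ be the sum capacity of the PGIC, and let $C_m$ be that of sub-channel $m$ alone. The sum capacity under independent coding is $C_{\rm I}=\sum_mC_m$. When $C_{\rm I}>0$, the *gain* of joint coding is

$$\Gamma=C_{\rm J}/C_{\rm I}.$$

Extending the terms of [10], we call the PGIC *weak* if $\mathbf H_{kj}^2\le\mathbf H_{kk}^2$ for all $k,j$, and *strong* if $\mathbf H_{kj}^2\ge\mathbf H_{kk}^2$ for all $k,j$. A two-user PGIC is *mixed* if $\mathbf H_{12}^2\ge\mathbf H_{11}^2$ and $\mathbf H_{21}^2\le\mathbf H_{22}^2$. We write $\gamma_K$ for the supremum of $\Gamma$ over all weak $K$-user PGICs.

## III. SUM CAPACITY

We bound $C_{\rm J}$ by a sum with one term per sub-channel, and compare each term with rates achievable in that sub-channel alone. Neither $C_{\rm J}$ nor $C_m$ needs to be known.

*Notation 1:* Let $\psi(x)=\frac12\ln(1+x)$. The index $m$ is dropped when only one sub-channel is discussed. Put

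$$s_k=h_{kk}^2P_k,\qquad i_{kj}=h_{kj}^2P_k\ \ (k\ne j),\qquad i_{kk}=0,$$

$$\sigma=\sum_ks_k,\qquad r_j=s_j+\sum_ki_{kj},\qquad a_{kj}=i_{kj}/s_k,$$

with $a_{kj}=0$ if $s_k=0$. In a weak sub-channel, $a_{kj}\le1$ and $r_j\le\sigma$. With $\pi$ ranging over the permutations of the users, let

$$\Delta=\sum_k\psi(s_k)-\max_\pi\sum_k\psi(i_{k\pi(k)}),\qquad \Omega=\sum_j\psi(r_j)+\Delta.\tag{1}$$

*Lemma 1:* The sum capacity of a sub-channel satisfies $C\ge\psi(\sigma)$. For any $x_k\in[0,s_k]$, it also satisfies

$$C\ge\sum_j\psi\left(\frac{x_j}{1+\sum_ka_{kj}x_k}\right).\tag{2}$$

*Proof:* Both bounds are standard. For the first, user $k$ transmits alone at SNR $\sigma$ for a fraction $s_k/\sigma$ of the time. The second is TIN with user $k$ at SNR $x_k$. ∎

### A. Bounds for weak PGICs

*1) Joint coding:* Matchings of cross links govern the performance of TIN [9], [16]. As explained in [9], the difficulty in a converse for PGICs is that the best matching changes with the sub-channel, while a genie can remove a link only from all sub-channels at once. We avoid this by changing the conditioning at each step of the chain rule. The result resembles the bounds of [17], which limit the degrees of freedom through the rank of the matrix of cross links.

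*Lemma 2:* Every weak $K$-user PGIC satisfies $2C_{\rm J}\le\sum_m\Omega_m$.

*Proof:* All signals below are blocks of $n$ channel uses. A subscript $m$ selects sub-channel $m$, and a superscript $m-1$ selects the first $m-1$ sub-channels. Let $\bar h$ denote differential entropy minus $\frac12\ln(2\pi e)$ per coordinate. Put

$$U_k=\mathbf H_{kk}\mathbf X_k+\mathbf N_k,\qquad V_j=\sum_{k\ne j}\mathbf H_{kj}\mathbf X_k+\mathbf N_j.$$

Since the inputs are independent,

$$I(\mathbf X_j;\mathbf Y_j)\le n\sum_m\psi(r_{jm})-\bar h(V_j)\qquad\text{and}\qquad I(\mathbf X_k;\mathbf Y_k)\le\bar h(U_k).$$

Add these $2K$ inequalities. By Fano's inequality, it then suffices to show

$$\sum_k\bar h(U_k)-\sum_j\bar h(V_j)\le n\sum_m\Delta_m.\tag{3}$$

We claim that, for all $k$, $j$, and $m$,

$$\bar h(U_{km}|U_k^{m-1})-\bar h(V_{jm}|V_j^{m-1})\le n\,[\psi(s_{km})-\psi(i_{kj,m})].\tag{4}$$

For $j=k$, the first entropy is at most $n\psi(s_{km})$ and the second is non-negative, so (4) holds.

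For $j\ne k$, weakness gives $h_{kj,l}=\theta_lh_{kk,l}$ with $|\theta_l|\le1$ for every $l$. Let $T_l=\theta_lU_{kl}+\sqrt{1-\theta_l^2}\,N'_l$, where $N'$ is fresh standard Gaussian noise. Then $T$ has the law of $\mathbf H_{kj}\mathbf X_k+\mathbf N_j$, so

$$\bar h(V_{jm}|V_j^{m-1})\ge\bar h\big(V_{jm}\,\big|\,V_j^{m-1},(\mathbf X_{k'})_{k'\ne k}\big)=\bar h(T_m|T^{m-1})\ge\bar h(T_m|U_k^{m-1}).$$

The last step uses the Markov chain $T^{m-1}-U_k^{m-1}-T_m$. If $|\theta_m|=1$, this proves (4). Otherwise, the left side of (4) is at most

$$\bar h(U_{km}|T_m,U_k^{m-1})-\bar h(T_m|U_{km},U_k^{m-1})\le\bar h(U_{km}|T_m)-\tfrac n2\ln(1-\theta_m^2).$$

Estimate $U_{km}$ by $\theta_m\frac{1+s_{km}}{1+i_{kj,m}}T_m$. The mean square error per coordinate, averaged over the block, is at most $(1-\theta_m^2)\frac{1+s_{km}}{1+i_{kj,m}}$. The Gaussian entropy bound now gives (4).

Finally, let $\pi_m$ attain the maximum in (1) for sub-channel $m$. Summing (4) over $k$ and $m$ with $j=\pi_m(k)$ gives (3). ∎

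For $K=2$, *Lemma* 2 is the sum of the two known one-sided bounds [6], [7]. In that case we also need the parallel form of the bound of [5].

*Lemma 3:* Every two-user PGIC satisfies $C_{\rm J}\le\sum_m\Theta_m$, where

$$\Theta=\psi\left(i_{21}+\frac{s_1}{1+i_{12}}\right)+\psi\left(i_{12}+\frac{s_2}{1+i_{21}}\right).$$

*Proof:* Following [5], give receiver 1 the signal $T=\mathbf H_{12}\mathbf X_1+\mathbf N'$, with fresh noise. It has the law of $V_2$, so

$$I(\mathbf X_1;\mathbf Y_1)\le\bar h(V_2)+\bar h(\mathbf Y_1|T)-\bar h(V_1).$$

Linear estimation in each sub-channel gives $\bar h(\mathbf Y_1|T)\le n\sum_m\psi\big(i_{21,m}+s_{1m}/(1+i_{12,m})\big)$. Add the symmetric inequality for user 2. ∎

*2) Independent coding with two users:* The next inequality holds at every SNR, with no additive term.

*Lemma 4:* In a weak two-user sub-channel, let $R^*$ be the larger of $\psi(\sigma)$ and the sum rate of full-power TIN. Then $\Omega+\Theta\le4R^*$.

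*Proof:* Put

$$Q=(1+i_{12})(1+i_{21}),\qquad \Pi=(1+s_1)(1+s_2),\qquad \lambda=(1+r_1)(1+r_2)/Q.$$

Full-power TIN has sum rate $\frac12\ln\lambda$, so $z=e^{2R^*}$ equals $\max(\lambda,1+\sigma)$. Direct computation gives $e^{2\Omega}=\Pi\lambda$ and $e^{2\Theta}=Q+\sigma+s_1s_2/Q$.

From $s_j\le r_j\le\sigma$ we get $\Pi/Q\le\lambda\le z$ and $\lambda Q\le z^2$. Also $\lambda\le z^2/(1+\sigma)$. Therefore

$$e^{2(\Omega+\Theta)}=\Pi\lambda Q+\Pi\lambda\sigma+s_1s_2\lambda\frac{\Pi}{Q}\le z^2\left(\Pi+\frac{\Pi\sigma}{1+\sigma}+s_1s_2\right).$$

Since $\Pi=1+\sigma+s_1s_2$, the last bracket is at most $1+2\sigma+3s_1s_2\le(1+\sigma)^2\le z^2$. ∎

*3) Independent coding with $K$ users:* Fix one weak $K$-user sub-channel with sum capacity $C$. We first turn the matching into a power allocation by duality, as in [16].

*Lemma 5:* There are $p_k\in[0,s_k]$ and $\beta_k\ge1$ such that, with $\rho_k=p_k/\beta_k$,

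$$a_{kj}p_k\le\beta_j\ \text{ for all }k,j,\qquad\text{and}\qquad\Delta\le\sum_k\psi(\rho_k).\tag{5}$$

*Proof:* Egerváry's theorem [18] states that, for a non-negative square matrix $(w_{kj})$, $\max_\pi\sum_kw_{k\pi(k)}$ is the minimum of $\sum_k(u_k+v_k)$ over $u,v\ge0$ with $u_k+v_j\ge w_{kj}$.

Apply it to $w_{kj}=\ln(1+i_{kj})$. Set $p_k=s_ke^{-u_k}$ and $\beta_j=e^{v_j}$ at a minimizer. Then $a_{kj}p_k=i_{kj}e^{-u_k}\le\beta_j$, and

$$e^{2\Delta}=\prod_k(1+s_k)e^{-u_k-v_k}\le\prod_k(1+\rho_k).\qquad∎$$

*Corollary 1:* $\Delta\le C+\frac K2\ln K$.

*Proof:* With $x_k=p_k$, the $j$-th term of (2) is at least $\psi(\rho_j/K)\ge\psi(\rho_j)-\frac12\ln K$. ∎

This loses $\frac12\ln K$ per user. The next two lemmas reduce the loss per user to a constant, at the price of a larger multiple of $C$.

*Notation 2:* For a *scale* $d\in\{64,128,256,\dots\}$ and an integer $\ell$, the *cell* $(d,\ell)$ is the set of users $j$ with

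$$d\le\ln\rho_j<2d\qquad\text{and}\qquad \ell d/2\le\ln p_j<(\ell+1)d/2.$$

The cells partition the users with $\rho_j\ge e^{64}$. Let

$$c_0=1+e^{64},\qquad Z=c_0(1+\sigma)+\tfrac12e^{2C}.$$

The first lemma says that the receivers of a cell cannot all hear the same powerful transmitters, because superposition coding would then exceed $C$.

*Lemma 6:* For every cell $\mathcal S$ there are $\kappa_j\ge0$ with $\sum_{j\in\mathcal S}\kappa_j\le1$ such that

$$(1+r_j)(1+\rho_j)\le Z(1+\kappa_j\rho_j),\qquad j\in\mathcal S.$$

*Proof:* Let $d$ be the scale of $\mathcal S$ and put $\xi=e^{d/2}$. For distinct $k,j\in\mathcal S$, (5) gives $a_{kj}\le p_j/(\rho_jp_k)\le1/\xi$. For $j\in\mathcal S$ we also have $s_j\ge\rho_j\ge2\xi$ and $1+\rho_j\le2\xi^4$.

Call a user $k$, in $\mathcal S$ or not, *wide* if $a_{kj}\ge\xi^{-4}$ for at least ten users $j\in\mathcal S\setminus\{k\}$. For each wide $k$, fix a set $\mathcal Q_k$ of ten such users. Let $w$ be the sum of $s_k$ over the wide users.

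If $w>0$, assign each wide $k$ a fraction $s_k/w$ of the time. During it, user $k$ transmits at SNR $w/2$, the users in $\mathcal Q_k$ transmit at SNR $\xi$, and all others are silent. All codebooks are Gaussian. Each user spends at most half of its power in each of the two roles.

Receiver $k$ and the receivers in $\mathcal Q_k$ decode user $k$ first. They see its signal with power at least $\xi^{-4}w/2$, against noise and interference of power at most $11\xi$. After cancelling it, each receiver in $\mathcal Q_k$ sees noise and interference of power at most $10$. Hence

$$e^{2C}\ge\frac{w}{22\,\xi^5}\left(\frac{\xi}{10}\right)^{10},$$

which is trivially true for $w=0$ as well. Since $\xi\ge e^{32}>10^{13}$, it follows that $2\xi^4w\le\frac12e^{2C}$.

For $j\in\mathcal S$, let $y_j$ be $s_j$ plus the sum of $s_k$ over the non-wide $k\ne j$ with $a_{kj}\ge\xi^{-4}$. Then $r_j\le y_j+w+\xi^{-4}\sigma$ and $\sum_{j\in\mathcal S}y_j\le10\sigma$. Using $1\le\rho_j\le\sigma$, we get

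$$(1+r_j)(1+\rho_j)\le(1+\sigma)+2y_j\rho_j+\tfrac12e^{2C}+2\sigma\le Z+2y_j\rho_j.$$

Take $\kappa_j=2y_j/Z$. These numbers sum to at most $20\sigma/Z\le1$. ∎

*Lemma 7:* If $\kappa_j\ge0$ and $\sum_{j\in\mathcal S}\kappa_j\le1$ for every cell $\mathcal S$, then

$$\sum_{\mathcal S}\sum_{j\in\mathcal S}\psi(\kappa_j\rho_j)\le1835\,C.$$

*Proof:* For a cell $\mathcal S$ of scale $d$, let $E(\mathcal S)=\sum_{j\in\mathcal S}\ln(1+\kappa_j\rho_j)$. Then $E(\mathcal S)\le\sum_{j\in\mathcal S}\kappa_j\rho_j\le e^{2d}$. Call the cell *light* if $E(\mathcal S)<e^{d/8}$, and *heavy* otherwise. We apply (2) once for each kind.

*Light cells.* Keep $\nu(\mathcal S)=\min(|\mathcal S|,\lceil e^{d/8}\rceil)$ users of each light cell. We have $E(\mathcal S)\le3d\,\nu(\mathcal S)$. Indeed, if all users are kept, each term of $E(\mathcal S)$ is at most $3d$, and otherwise $E(\mathcal S)<\nu(\mathcal S)$.

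We use square-root powers, an idea from link scheduling [19]. A kept user $k$ of scale $d$ takes $x_k=e^{-d/4}\sqrt{p_k}\le s_k$, and all other users are silent. Since $a_{kj}\le\min(1,\beta_j/p_k)$,

$$a_{kj}x_k\le\sqrt{\beta_j}\;e^{-d/4}\,e^{-|\ln p_k-\ln\beta_j|/2}.$$

For fixed $d$, the suprema of the last factor over the cells $(d,\ell)$ sum over $\ell$ to at most $1+2/(1-e^{-d/4})\le4$. Each cell has at most $2e^{d/8}$ kept users. The interference at receiver $j$ is therefore at most $\sqrt{\beta_j}\sum_d8e^{-d/8}\le\sqrt{\beta_j}$.

As $\beta_j\ge1$, a kept user $j$ of scale $d$ has signal-to-interference-plus-noise ratio (SINR) at least $\frac12e^{-d/4}\sqrt{\rho_j}\ge e^{d/5}$. Thus $2C\ge\sum_{\rm light}d\,\nu(\mathcal S)/5$, and

$$\sum_{\rm light}E(\mathcal S)\le30\,C.\tag{6}$$

*Selecting heavy cells.* Define the *span* of the cell $(d,\ell)$ as the interval $[(\ell-5)d/2,\,(\ell+1)d/2]$, of length $3d$. Select a heavy cell with the largest $E$. Remove it and all heavy cells whose spans meet its span, and repeat until no heavy cell remains.

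Suppose that selecting $\mathcal S$, of scale $d$, removes $\mathcal S'$, of scale $d'$. Then $e^{d'/8}\le E(\mathcal S')\le E(\mathcal S)\le e^{2d}$, so $d'\le16d$. At most $6d/d'+7$ spans of scale $d'$ meet the span of $\mathcal S$. There are two ranges of $d'$.

- For $d/32\le d'\le16d$, there are at most $454$ removed cells, counting $\mathcal S$ itself. Each has $E(\mathcal S')\le E(\mathcal S)$.
- For $64\le d'\le d/64$, there are at most $\sum_{d'}7d/d'\le d$ removed cells. Their values of $E$ sum to at most $de^{d/32}\le e^{d/8}\le E(\mathcal S)$.

Consequently,

$$\sum_{\rm heavy}E(\mathcal S)\le455\sum_{\rm selected}E(\mathcal S).\tag{7}$$

*Serving the selected cells.* The selected spans are disjoint. Number them $0,1,2,\dots$ from left to right. A user $k$ in the $v$-th selected cell takes $x_k=2^{-v}\kappa_kp_k$, and all other users are silent.

Let $j$ be in the $u$-th selected cell. Then $\ln\beta_j$ exceeds the left end of its span by at least $32$. If $k$ is in the $v$-th cell with $v<u$, then $\ln p_k$ lies in the $v$-th span, so $\ln\beta_j-\ln p_k\ge32(u-v)$. In particular $p_k\le4^{v-u}\beta_j$. Since $p_k\ge1$ and $\beta_j\ge1$, we also have $\beta_j\ge4^u$.

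At receiver $j$, the cells with $v\ge u$ contribute interference at most $\sum_{v\ge u}2^{-v}\beta_j\le2^{1-u}\beta_j$, by (5). Those with $v<u$ contribute at most $\sum_{v<u}2^{-v}4^{v-u}\beta_j\le2^{-u}\beta_j$, by weakness. The noise power is $1\le2^{-u}\beta_j$.

The SINR of user $j$ is therefore at least $\kappa_j\rho_j/4$. Since $\psi(x/4)\ge\psi(x)/4$, (2) gives $\sum_{\rm selected}E(\mathcal S)\le8C$. Together with (6) and (7), this yields $\sum_{\mathcal S}E(\mathcal S)\le3670\,C$. ∎

*Corollary 2:* Every weak $K$-user sub-channel satisfies

$$\Omega\le\frac K2\ln\left(c_0(1+\sigma)+\tfrac12e^{2C}\right)+1835\,C.$$

*Proof:* By (5), $2\Omega\le\sum_j\ln[(1+r_j)(1+\rho_j)]$. For a user in no cell, the product is at most $c_0(1+\sigma)\le Z$. For the other users, apply *Lemmas* 6 and 7. ∎

### B. Gain of joint coding

*1) Arbitrary, strong, and mixed PGICs:* We begin with an elementary baseline.

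*Theorem 1:* Let $S>0$. Every $K$-user PGIC with $s_{km}\le S$ for all $k,m$ satisfies

$$\Gamma\le\frac{K\psi(S)}{\psi(KS)}.\tag{8}$$

Equality is attained by a strong PGIC and, for $K=2$, also by a mixed PGIC. With no SNR limit, the supremum of $\Gamma$ in each of these classes is $K$.

*Proof:* The single-user bounds and concavity give $C_{\rm J}\le\sum_mK\psi(\sigma_m/K)$, while $C_{\rm I}\ge\sum_m\psi(\sigma_m)$. The function $x\psi'(x)/\psi(x)$ is decreasing, since $(1+x)\ln(1+x)$ is convex and vanishes at zero. Hence $\psi(x)/\psi(Kx)$ is non-decreasing, and (8) follows.

For equality, set all powers to $S$. In sub-channel 0, let every coefficient be 1. In sub-channel $k=1,\dots,K$, let $h_{kj}=1$ for $j\ne k$ and let all other coefficients be 0. This PGIC is strong. Each receiver of sub-channel 0 can decode whatever the others can, so $C_0=\psi(KS)$. The other sub-channels have zero capacity.

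Under joint coding, user $k$ repeats one codeword in sub-channels 0 and $k$. Every other receiver decodes it from sub-channel $k$ and cancels it in sub-channel 0. The sum rate is $K\psi(S)$.

For the mixed case, take $K=2$, delete sub-channel 2, and set $h_{21,0}=0$. Receiver 2 can still decode both users in sub-channel 0, so both sum capacities are unchanged. Finally, the right side of (8) increases to $K$ as $S\to\infty$. ∎

*Remark 1:* The right side of (8) tends to 1 as $S\to0$. The low-SNR limits of [10] therefore hold in every interference regime, uniformly in $M$ and in the cross coefficients.

*2) Two-user weak PGIC:*

*Theorem 2:* $\gamma_2=4/3$. Moreover, in every weak two-user PGIC, using the better of time division and full-power TIN in each sub-channel achieves at least $\frac34C_{\rm J}$.

*Proof:* By *Lemmas* 2-4,

$$3C_{\rm J}\le\sum_m(\Omega_m+\Theta_m)\le4\sum_mR_m^*\le4C_{\rm I}.$$

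For sharpness, we use the scheme of [12] over the reals. Take three sub-channels with all powers $P$ and all coefficients 1, except that $h_{12,1}=h_{21,2}=0$. In each sub-channel, one receiver can imitate the other after decoding its own message, so $C_m=\psi(2P)$.

Let the users send $(u,u',u')$ and $(v,v',v)$. Apart from noise, receiver 1 sees $(u+v,\,u',\,u'+v)$ and receiver 2 sees $(v,\,u'+v',\,u'+v)$. Each recovers its two symbols linearly, with noise variance at most 3. Hence $\Gamma\ge4\psi(P/3)/(3\psi(2P))$, which tends to $4/3$. ∎

*3) $K$-user weak PGIC:*

*Theorem 3:* There is an absolute constant $c$ such that, for every $K\ge2$,

$$\frac K2+\frac{K}{4K+2}\ \le\ \gamma_K\ \le\ \frac K2+\min\left(c,\ \frac K6,\ \frac{K}{2\lfloor\sqrt{K-1}\rfloor}\right).\tag{9}$$

In addition, every weak $K$-user PGIC satisfies

$$C_{\rm J}\le\frac{K+1}{2}\,C_{\rm I}+\frac{MK}{4}\ln K.\tag{10}$$

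*Proof:* Since $\psi(r_j)\le\psi(\sigma)\le C$, (10) follows from *Lemma* 2 and *Corollary* 1.

*Upper bounds in (9).* Keep a uniformly random set $\mathcal L$ of $L$ users and delete the others. The remaining PGIC is weak, and its users can keep their rates. Its $m$-th sub-channel has sum capacity at most $C_m$.

With $L=2$, *Theorem* 2 gives $\frac2KC_{\rm J}\le\frac43C_{\rm I}$, which is the term $K/6$.

For general $L$, let $\Omega(\mathcal L)$, $\Delta(\mathcal L)$, and $\sigma(\mathcal L)$ refer to the remaining users. *Lemma* 2 gives $\frac{2L}{K}C_{\rm J}\le\sum_m\mathbb E\,\Omega_m(\mathcal L)$. Therefore

$$\mathbb E\,\Omega(\mathcal L)\le(L+\eta)C\ \text{ in every sub-channel}\quad\Longrightarrow\quad\Gamma\le\frac K2+\frac{\eta K}{2L}.\tag{11}$$

First take $L=\lfloor\sqrt{K-1}\rfloor$. Put $z=\sigma/K$ and $\mu=\min(1+z,L)$. Concavity gives $\mathbb E\,\Delta(\mathcal L)\le L\psi(z)$. Combining this with *Corollary* 1, we get $\mathbb E\,\Delta(\mathcal L)\le C+\frac L2\ln\mu$. Since $(1+Lz)\mu\le1+z+L^2z\le1+\sigma$,

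$$\mathbb E\,\Omega(\mathcal L)\le L\psi(Lz)+\tfrac L2\ln\mu+C\le L\psi(\sigma)+C\le(L+1)C.$$

By (11), this gives the last term in the minimum.

Next let $b=4c_0$ and $c=1835\,b$. If $K<b$, then $\Gamma\le K\le K/2+c$ by *Theorem* 1. Otherwise take $L=\lfloor K/b\rfloor$. Then $b\le K/L\le2b$ and $\mathbb E\,\sigma(\mathcal L)\le\sigma/b$.

In a sub-channel with $1+\sigma\le b$, the inequalities $x/(2+2x)\le\psi(x)\le x/2$ give

$$\mathbb E\,\Omega(\mathcal L)\le\frac{(L+1)\sigma}{2b}\le(L+1)\psi(\sigma)\le(L+1)C.$$

In a sub-channel with $1+\sigma>b$, we have $c_0(1+\sigma/b)\le\frac12(1+\sigma)\le\frac12e^{2C}$. *Corollary* 2 for $L$ users and Jensen's inequality then give

$$\mathbb E\,\Omega(\mathcal L)\le\frac L2\ln\left(c_0(1+\sigma/b)+\tfrac12e^{2C}\right)+1835\,C\le(L+1835)C.$$

Thus (11) applies with $\eta=1835$, and $\Gamma\le K/2+c$.

*Lower bound in (9).* We combine the sign change of [11] with the missing links of [12]. Take $2K+1$ sub-channels, labelled $(t,\epsilon)$ for $t\in\{1,\dots,K\}$ and $\epsilon=\pm1$, together with $(0,+1)$. All powers are $P$. In sub-channel $(t,\epsilon)$, let $h_{jj}=\epsilon$ and, for $k\ne j$,

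$$h_{kj}=\begin{cases}\mathrm{sgn}(k-j),&k\ne t,\\0,&k=t.\end{cases}$$

This PGIC is weak.

We first show that each sub-channel has sum capacity $\psi(KP)$. The linear forms $F_j=\epsilon X_j+\sum_k\mathrm{sgn}(k-j)X_k$ satisfy

$$F_j-2\epsilon X_j=\pm F_{j+\epsilon}.\tag{12}$$

Here indices are taken modulo $K$, and the minus sign occurs exactly when the index wraps around.

For $t\ge1$, receiver $t$ observes $F_t$ in unit Gaussian noise, and receiver $j\ne t$ observes $F_j-\mathrm{sgn}(t-j)X_t$ in such noise. After decoding $X_t$, receiver $t$ can use (12) to produce a statistical copy of the output of receiver $t+\epsilon$. It decodes that user and continues around the cycle. For $t=0$, any receiver can do the same. One receiver thus decodes all messages, so the sum rate is at most $\psi(KP)$. *Lemma* 1 attains this value.

For joint coding, user $k$ has $K+1$ symbols: $u_{kt}$ for $t\ne k$, and $v_k^{+},v_k^{-}$. Set $u_{kk}=0$. In sub-channel $(t,\epsilon)$ with $t\ge1$, user $t$ sends $v_t^\epsilon$ and each user $k\ne t$ sends $u_{kt}$. In sub-channel $(0,+1)$, user $k$ sends $\sum_tu_{kt}$.

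Let $z_{jt}=\sum_k\mathrm{sgn}(k-j)u_{kt}$. Apart from noise, receiver $j$ observes

$$\begin{aligned}
&\epsilon u_{jt}+z_{jt}&&\text{in }(t,\epsilon),\ t\ne0,j,\\
&\epsilon v_j^\epsilon+z_{jj}&&\text{in }(j,\epsilon),\\
&z_{jj}+\textstyle\sum_{t\ne j}(u_{jt}+z_{jt})&&\text{in }(0,+1).
\end{aligned}$$

The first line gives every $u_{jt}$. Subtracting its $\epsilon=+1$ observations from the third line gives $z_{jj}$, and the second line then gives $v_j^\pm$. Each symbol is recovered with noise variance at most $K+1$.

Code each symbol stream separately with power $P/K^2$, which meets the power constraints. Then, as $P\to\infty$,

$$\Gamma\ge\frac{K(K+1)\,\psi\!\left(\frac{P}{K^2(K+1)}\right)}{(2K+1)\,\psi(KP)}\ \longrightarrow\ \frac{K(K+1)}{2K+1}=\frac K2+\frac K{4K+2}.\qquad∎$$

*Remark 2:* The proof gives $c<10^{32}$, so the other two terms in (9) are the useful ones for practical $K$. For example, $12/7\le\gamma_3\le2$, compared with the gain $3/2$ in [11]. At high SNR the bounds are much closer. For fixed $K$, (10) gives $\limsup\Gamma\le(K+1)/2$ along any sequence of weak PGICs with $C_{\rm I}/M\to\infty$. The construction above is such a sequence, and its lower bound is within $3/10$ of this value.

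*Remark 3:* The suprema in *Theorems* 1 and 2 and the bounds (9) remain valid if all coefficients must be non-zero, as in [10]. In the examples for *Theorems* 2 and 3, replace each zero by $P^{-1/2}$. The new interference cannot increase any $C_m$, since a receiver could have simulated it, and it adds only bounded noise to the joint schemes. In the examples for *Theorem* 1, replace each zero by a common value that tends to zero.

## IV. CONCLUSION

We have measured how far from separable a PGIC can be in sum capacity. With two users, independent coding can lose up to one half of the sum capacity under strong or mixed interference. Under weak interference it loses at most one quarter, at any SNR and for any number of sub-channels, and this fraction is sharp. With $K$ users, weak interference lowers the largest gain from $K$ to $K/2$ plus a bounded positive term. The exact value of that term for $K\ge3$ remains open.
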